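# The Cost of Bounding the Target in Multidimensional Root Finding

Claude

*Autonomous unpublished manuscript*

Each iteration of the Bounding RA algorithms of Pasupathy and Schmeiser solves a sample-path problem. Given an increasing function on $\mathbb R^q$, it seeks a set of diameter at most $\epsilon$ whose values straddle the target, to within $\eta$, along every vector of some orthonormal basis. Their analysis concerns termination for conservative functions and $\eta>0$. We study how many evaluations the problem requires.

Let $L$ bound the initial distance to the root in units of $\epsilon$, and let $\Lambda$ be the logarithm of the initial residual bound in units of $\eta\sqrt q$. Suppose that $L$ is large, $\Lambda\ge\ln L$, and $q\ge L^2$. For fixed $n\ge3$, finding such a set of at most $n$ points deterministically takes $\Theta(\min\{\sqrt\Lambda\,L,L^2\})$ evaluations. For conservative functions it takes $\Theta(\min\{(\Lambda L)^{2/3},L^2\})$. Thus neither conservativeness nor $\eta>0$ is needed, but at $\eta=0$ the logarithmic cost of bisection becomes quadratic.

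A large set can bound the target even when its values are nearly parallel. We nevertheless show that for conservative functions, and for general increasing functions when $\eta=0$, allowing arbitrarily many points saves at most a factor polylogarithmic in $L$. All of these lower bounds hold for continuous, strictly increasing functions and, in higher dimension, for randomized algorithms.

Additional Key Words and Phrases: Retrospective approximation, monotone operators, oracle complexity

## 1. INTRODUCTION

Consider an increasing function of one variable with a root within distance $R$ of a starting point. Bisection brackets the root to width $\epsilon$ in about $\log_2(R/\epsilon)$ evaluations. This count is the same whether the function is steep, flat, or discontinuous.

Pasupathy and Schmeiser [2009] carry the bracket to $q$ dimensions through their notion of *bounding*. We ask how much of the efficiency of bisection can be carried with it.

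### 1.1 Motivation

Bounding RA solves a stochastic root-finding problem by generating increasingly accurate sample-path functions and bounding the target for each of them. Its simulation effort in an iteration is the sample size times the number of points evaluated. Theorem 4.2 of Pasupathy and Schmeiser [2009] asserts that this number is finite for their search, assuming a conservative sample path and a positive image tolerance. It gives no estimate of the number.

Standard lower bounds do not supply an estimate, because bounding is a weak requirement. Two nearby values at an obtuse angle already bound the target, however large they are. The usual nonsmooth hard instances have such pairs at their kinks. Smoothing the kinks is not enough either, since many small changes of direction can together bound the target (Section 4.1).

### 1.2 Problem Statement

We translate the initial solution and the target to the origin. All vector norms are Euclidean.

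*Definition 1.1.* Vectors $g_1,\dots,g_n\in\mathbb R^q$ *bound the origin to within* $\eta\ge0$ if some orthonormal basis $d_1,\dots,d_q$ satisfies
$$\min_j g_j^Td_l\le\eta\quad\text{and}\quad\max_j g_j^Td_l\ge-\eta,\qquad l=1,\dots,q.$$
A *bounding set* for $f$ is a set of evaluated points, of diameter at most $\epsilon$, whose values bound the origin to within $\eta$.

This is Definition 3.2 of Pasupathy and Schmeiser [2009]. Their design polytope is the convex hull of a bounding set. The problem is as follows.

*Given.* Numbers $R,G,\epsilon>0$ and $\eta\ge0$, and an oracle for a function $f:\mathbb R^q\to\mathbb R^q$ in one of two classes.

- The class $\mathcal I$ consists of the increasing functions, meaning $(f(x)-f(y))^T(x-y)\ge0$ for all $x,y$, that have $\|f(0)\|\le G$ and a point $x^*$ with $\|x^*\|\le R$ and $f(x)^T(x-x^*)\ge0$ for all $x$.
- The class $\mathcal C\subset\mathcal I$ consists of the conservative members, meaning that $f(x)$ is a subgradient at $x$ of a convex function $\phi:\mathbb R^q\to\mathbb R$.

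*Find.* A bounding set, using few evaluations of $f$.

Neither class requires continuity or an exact root.

### 1.3 Scope

Write
$$L=\frac R\epsilon,\qquad \Lambda=\ln\frac{G}{\eta\sqrt q},$$
with $\Lambda=\infty$ if $\eta=0$, and define
$$H_{\mathcal I}(\ell)=\min\{\sqrt\Lambda\,\ell,\ \ell^2\},\qquad H_{\mathcal C}(\ell)=\min\{(\Lambda\ell)^{2/3},\ \ell^2\}.$$
For large $L$, $\Lambda\ge\ln L$, and $q\ge L^2$, Theorems 3.2 and 4.6 give the following worst-case costs for deterministic algorithms, up to absolute constants.

| Class | Points allowed | Lower bound | Upper bound |
|---|---|---|---|
| $\mathcal I$ | $n\ge3$ | $H_{\mathcal I}(L/n)$ | $H_{\mathcal I}(L)$ |
| $\mathcal C$ | $n\ge3$ | $H_{\mathcal C}(L/n)$ | $H_{\mathcal C}(L)$ |
| $\mathcal C$ | any number | $H_{\mathcal C}(L/\ln^2L)$ | $H_{\mathcal C}(L)$ |

The last row is the original problem under the original structural assumptions. At $\eta=0$ it also covers $\mathcal I$, since both functions $H$ then equal $\ell^2$. We count evaluations only.

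## 2. LITERATURE REVIEW

We know of no earlier complexity bounds for this problem. The closest work concerns other local certificates and methods that take steps of prescribed length.

### 2.1 Brackets and Local Certificates

Chen and Schmeiser [2001] use brackets in one-dimensional retrospective approximation. Pasupathy [2010] studies sample sizes and tolerances, taking the convergence rate of the sample-path solver as given.

Goldstein stationarity asks that the convex hull of nearby gradients come within $\eta$ of the origin [Zhang et al. 2020]. For convex functions with all subgradients bounded by $G$, see Davis and Drusvyatskiy [2018] and Kornowski and Shamir [2022]. The latter prove a high-dimensional lower bound of order $G^2/\eta^2$. This does not transfer to bounding, whose cost stays finite at $\eta=0$.

### 2.2 Steps of Prescribed Length

Building on Monteiro and Svaiter [2013], Carmon et al. [2020] identify the exponent $2/3$ for convex minimization with an oracle that minimizes over a ball. Our conservative search is a fixed-step version of the damped scheme of Carmon et al. [2022], with the step tuned to $\Lambda$. Our nonconservative search uses the outer step of Solodov and Svaiter [1999] and the transportation formula of Burachik et al. [1999].

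Gruntkowska et al. [2025] study repeated minimization over balls and the associated ball envelope. Richtárik and Li [2026] show that this particular iteration can take quadratically many steps. The norm term in our construction is the operator form of that envelope.

Rudomanov et al. [2026a, 2026b] obtain exponents $1$ and $6/5$, up to logarithms, for convex and monotone problems under $(L_0,L_1)$ conditions. Those conditions limit how quickly $\|f\|$ can change, which our classes do not.

Our lower bounds reveal one direction per evaluation, following Nemirovski and Yudin [1983] and, for randomized algorithms, Woodworth and Srebro [2017]. The additional difficulty is to exclude bounding in every basis.

## 3. BOUNDING ALGORITHMS

Throughout this section, $h=\epsilon/16$ and $\bar\eta=\eta\sqrt q$.

### 3.1 Probing

All our searches use one operation, which we call a *probe* at $x$.

**LEMMA 3.1.** *For any $f$ and $x$, at most three evaluations produce either a bounding set or a pair $(y',g)$ with $g=f(y')$ and*
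$$\|x-y'\|\le8h,\qquad g^T(x-y')\ge h\|g\|,\qquad \|g\|>\bar\eta.\tag{1}$$

PROOF. A value of norm at most $\bar\eta$ bounds the origin by itself, in a basis that makes its coordinates equal. Stop if one occurs. Otherwise write $\nu_j=f(y_j)/\|f(y_j)\|$ and evaluate
$$y_1=x,\qquad y_2=x-\tfrac\epsilon2\nu_1,\qquad y_3=x-\tfrac\epsilon4(\nu_1+\nu_2).$$
These points lie within $\epsilon/2$ of $x$. If some $\nu_i^T\nu_j\le0$, the two values bound the origin in any basis containing $\nu_i$. Suppose then that all the inner products are positive.

If $\nu_1^T\nu_2\ge1/4$, then $y_2$ satisfies (1). If $\nu_3^T\nu_1$ or $\nu_3^T\nu_2$ is at least $1/4$, then $y_3$ does.

In the remaining case, let $w$ be the projection of $\nu_1+\nu_2$ onto $\nu_3^\perp$. Then $\|w\|^2\le5/2$ and $w^T\nu_1,w^T\nu_2\ge7/8$. Hence $d_1=w/\|w\|$ satisfies
$$(d_1^T\nu_1)(d_1^T\nu_2)\ge49/160>\nu_1^T\nu_2.$$
The projections of $\nu_1$ and $\nu_2$ onto $d_1^\perp$ therefore have negative inner product. Normalize the first projection to get $d_2$, and complete the basis. Along $d_1$ the coordinate of $\nu_3$ is zero. Along $d_2$ the coordinates of $\nu_1,\nu_2$ have opposite signs. Along every other basis vector the coordinate of $\nu_1$ is zero. So the three points form a bounding set. □

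A search ends as soon as a probe returns a bounding set. Below we therefore assume that each probe returns a pair satisfying (1).

### 3.2 Solving the Sample-Path Problem

**THEOREM 3.2.** *Let $L\ge3$ and $\Lambda\ge\ln L$, and let $\mathcal K$ be $\mathcal I$ or $\mathcal C$. A deterministic algorithm finds a bounding set of at most three points for every $f\in\mathcal K$ in $O(\min\{H_{\mathcal K}(L),\,q\ln L\})$ evaluations.*

The proof occupies the next three subsections.

#### 3.2.1 Bounds Independent of $\Lambda$

A probe at $z$ gives $g^T(z-x^*)\ge h\|g\|$. Replacing $z$ by $z-hg/\|g\|$ thus lowers $\|z-x^*\|^2$ by at least $h^2$. Starting from $z=0$, this can happen at most $R^2/h^2=O(L^2)$ times.

The same inequality shows that $\{u:g^T(u-z)\le0\}$ contains the ball of radius $h$ about $x^*$. Start with the ball of radius $R+h$ about the origin, and repeatedly probe at the centroid and intersect with this half-space. A half-space bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume [Grünbaum 1960]. So $O(q\ln L)$ probes suffice.

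It remains to treat $\Lambda\le L^2$.

#### 3.2.2 Conservative Functions

Set $\tau=(\Lambda/L^2)^{1/3}$, $A=R/G$, and $y=z=0$. Repeat the following steps.

1. Probe at $x=(y+\tau z)/(1+\tau)$, and set $\beta=\min\{1,h/(\tau^2A\|g\|)\}$.
2. Replace $(A,y,z)$ by
$$A^+=(1+\beta\tau)A,\qquad y^+=\frac{(1-\beta)y+\beta(1+\tau)y'}{1+\beta\tau},\qquad z^+=z-\beta\tau Ag.$$

Integration along rays shows that $x^*$ minimizes $\phi$. Let $\Delta=\phi-\phi(x^*)$ and $\Phi=A\Delta(y)+\frac12\|z-x^*\|^2$. Then $\Phi\ge0$, and initially $\Phi\le3R^2/2$. By convexity and (1),
$$(1+\tau)\Delta(y')-\Delta(y)\le g^T(y'-y)+\tau g^T(y'-x^*)\le-h\|g\|+\tau g^T(z-x^*).$$
Using convexity again for $y^+$,
$$\Phi^+-\Phi\le-h\beta A\|g\|+\tfrac12(\tau\beta A\|g\|)^2\le-\tfrac12h\beta A\|g\|.$$
A step with $\beta<1$ lowers $\Phi$ by at least $h^2/(2\tau^2)$, so there are $O(L^2\tau^2)$ such steps.

A step with $\beta=1$ multiplies $A$ by $1+\tau$, and requires $A<h/(\tau^2\bar\eta)\le e^{2\Lambda}R/G$. There are $O(\Lambda/\tau)$ such steps. Both counts are $O((\Lambda L)^{2/3})$.

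#### 3.2.3 General Increasing Functions

Without a potential $\phi$, we average points and their values, and record how far the averages can violate monotonicity. Set
$$W^2=\max\{16,L/\sqrt\Lambda\},\qquad D=160W^2h.$$
The state consists of vectors $y,z,V$ and scalars $\lambda,E$. Initially $y=z=0$, $\lambda=D/G$, $V=\lambda f(0)$, and $E=0$. Write
$$d=y+V-z,\qquad S^2=\|d\|^2+2WE.$$
Repeatedly perform the first applicable step.

(a) If $S\le D/4$ and $\|V\|\le D$, probe at $y$, and then double $\lambda$, $V$, and $E$.

(b) If $S\le\|V\|/4$, replace $z$ by $z-V/4$.

(c) Otherwise probe at $x=y-d/W$. Set
$$P=\lambda g,\qquad Z=5S+\|P\|,\qquad\beta=Wh/Z,\qquad\omega=(P-V)^T(y'-y),$$
and update
$$y^+=y+\beta(y'-y),\qquad V^+=V+\beta(P-V),\qquad E^+=(1-\beta)(E+\beta\omega).$$

In step (b) we have $\|V\|>D$. In step (c) we have $S>\max\{D,\|V\|\}/4$, so $\beta\le1/2$.

The graph of $f$ together with $(x^*,0)$ is a monotone set. We claim that $E\ge0$ and that every pair $(u,w)$ in this set satisfies
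$$(\lambda w-V)^T(u-y)\ge-E.\tag{2}$$
This holds initially and is preserved by (a) and (b). In (c), inequality (2) gives $\omega\ge-E$, so $E^+\ge0$. Moreover,
$$(\lambda w-V^+)^T(u-y^+)=(1-\beta)(\lambda w-V)^T(u-y)+\beta(\lambda w-P)^T(u-y')-\beta(1-\beta)\omega,$$
which is at least $-E^+$. This proves the claim.

We follow $\Phi=\frac12\|z-x^*\|^2+\frac12S^2$, which starts at no more than $(R^2+D^2)/2$.

*Step (a).* By (1) and (2),
$$h\lambda\bar\eta<\lambda g^T(y-y')\le E+8h\|V\|\le D^2.$$
Thus there are $O(\Lambda+\ln(D/h))=O(\Lambda)$ doublings. Each replaces $S^2$ by at most $2S^2+2\|V\|^2$, and so raises $\Phi$ by at most $2D^2$.

*Step (b).* Applying (2) to $(x^*,0)$ gives $V^T(z-x^*)\ge\|V\|^2-V^Td-E$. Since $\|d\|\le\|V\|/4$ and $E\le\|V\|^2/128$,
$$\Phi^+-\Phi\le\tfrac14\left(E+2V^Td-\tfrac34\|V\|^2\right)\le-D^2/20.$$
This step uses no evaluations.

*Step (c).* Since $\omega\ge-E$ and $\beta\le1/2$, we have $E^+-E\le\beta(\omega-E/2)$. Therefore
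$$\Phi^+-\Phi\le\beta\left[d^T(y'-y)+(P-V)^T\big(d+W(y'-y)\big)-\tfrac12WE\right]+\tfrac12\beta^2\|y'-y+P-V\|^2.$$
Here $d+W(y'-y)=-W(x-y')$. By (1), $W\ge4$, and $\|V\|<4S$, the bracket is at most
$$-\frac{\|d\|^2}{W}+8h\|d\|-Wh\|P\|+8Wh\|V\|-\frac{WE}2\ \le\ -\frac{S^2}W+34WhS-Wh\|P\|.$$
Because $S>40W^2h$, this is at most $-WhZ$. Also,
$$\|y'-y+P-V\|\le S/4+8h+\|P\|+4S\le Z.$$
Hence $\Phi^+-\Phi\le-W^2h^2/2$.

Since $\Phi\ge0$, the search ends, and the number of probes is
$$O\left(\Lambda+\frac{R^2+\Lambda D^2}{W^2h^2}\right)=O\left(\frac{L^2}{W^2}+\Lambda W^2\right)=O(\sqrt\Lambda\,L).$$
This completes the proof of Theorem 3.2. □

## 4. LOWER BOUNDS

### 4.1 Outline of the Lower Bounds

We build a function that resists $T$ evaluations. Lemmas 4.1–4.3 show that it reveals one new direction per evaluation, and that its normalized values vary slowly. This is enough to exclude bounding sets with few points.

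Large sets need more care. For $k\ge2$ and orthonormal $e_0,\dots,e_k$, the nearly parallel vectors
$$e_0,\qquad e_0-\frac2{\sqrt k}\,e_j\quad(j=1,\dots,k)$$
bound the origin with $\eta=0$. A suitable basis is obtained by applying the reflection that exchanges $e_0$ and $(e_1+\dots+e_k)/\sqrt k$.

Lemma 4.4 identifies a norm on families of vectors that prevents this behavior. Lemma 4.5 controls that norm by combining Euclidean smoothing, exponential smoothing, and a dyadic decomposition. Theorem 4.6 collects the results.

### 4.2 The Hard Functions

Fix an integer $T\ge1$ and $\tau\in(0,1]$, and let $b_i=(1+\tau)^{i-1}$ for $i\le T$. Put $\theta(t)=\max\{e^t-1,0\}$ and $\psi(t)=\int_0^t\theta$. We apply $\theta$ to vectors coordinatewise. For $r>0$, define
$$\rho=\frac r{\ln(2T+2)},\qquad B_0=\{s\in\mathbb R^T:s\le0\},\qquad B_1=\Big\{s\in\mathbb R^T:\sum_i\psi(s_i/\rho)\le T\Big\}.$$
Both sets are closed and convex, contain $B_0$, and are closed under decreasing a coordinate. Since $\psi(t)\ge e^t/2-1$, every point of $B_1$ has all coordinates at most $r$.

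We use three variants.

| Variant | Matrix $M$ | Set $B$ | $a$ | $r$ |
|---|---|---|---|---|
| (i) | $bb^T$ | $B_1$ | $4r/\tau$ | $600\,\epsilon\ln^2(2T+2)$ |
| (ii) | $bb^T$ | $B_0$ | $4r/\tau$ | $64n\epsilon$ |
| (iii) | triangular | $B_0$ | $4r/\sqrt\tau$ | $64n\epsilon$ |

In (iii), $M_{ij}=b_j$ for $j<i$, $M_{ii}=b_i/2$, and $M_{ij}=0$ for $j>i$. Then $M+M^T=(b_{\min(i,j)})$ is positive definite, because the $b_i$ are positive and strictly increasing.

Let $N_B(s)$ denote the normal cone of $B$ at $s$. For $c\in\mathbb R^T$, consider the following system in $v,\nu,s$:
$$c+a\mathbf 1=Mv+r\nu+s,\qquad \nu\in\partial\|v\|,\quad s\in B,\quad v\in N_B(s).\tag{3}$$
Thus $\nu=v/\|v\|$ if $v\ne0$, and $\|\nu\|\le1$ otherwise.

**LEMMA 4.1.** *System (3) determines a unique $v=F(c)$. The map $F$ is continuous, increasing, and coordinatewise nonnegative. It vanishes when $c+a\mathbf1\le0$, and it is a gradient in variants (i) and (ii). If $F(c)$ and $F(c')$ are nonzero, their directions satisfy*
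$$\|\nu-\nu'\|^2\le2\|c-c'\|/r.\tag{4}$$

PROOF. Let $\sigma(v)=r\|v\|+\sup_{s\in B}s^Tv$. This function is nonnegative, and finite exactly when $v\ge0$. System (3) says that $c+a\mathbf1\in Mv+\partial\sigma(v)$.

The operator $M+\partial\sigma$ is maximal monotone. It is coercive, since $v^TMv+\sigma(v)\ge\|v\|^2/2$ for $v\ge0$. Coercive maximal monotone operators are surjective [Bauschke and Combettes 2017, Chapter 21], so a solution exists.

Solutions at $c$ and $c'$ satisfy $(v-v')^T(c-c')\ge(v-v')^TM(v-v')\ge0$. If both are nonzero, retaining the norm term gives
$$(v-v')^T(c-c')\ge r(v-v')^T(\nu-\nu')=\tfrac r2(\|v\|+\|v'\|)\|\nu-\nu'\|^2,$$
which proves (4).

Now take $c=c'$. In (iii), positive definiteness gives $v=v'$. In (i) and (ii), we get $b^Tv=b^Tv'$. So either both vectors vanish, or they have the same direction by (4) and are equal.

Continuity follows from the closed graph and the bound $\|F(c)\|\le2\|c+a\mathbf1\|$. If $c+a\mathbf1\le0$, take $v=\nu=0$ in (3). Finally, in (i) and (ii), $F(c)$ is the gradient at $c+a\mathbf1$ of the convex conjugate of $\frac12(b^Tv)^2+\sigma(v)$. □

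Let $F^{[k]}:\mathbb R^k\to\mathbb R^k$ be defined by (3) with the leading $k\times k$ block of $M$ and the section $B\cap\mathbb R^k$. The same proof shows that it is well defined. Set
$$m=\tfrac a3\sqrt\tau\,e^{-2\tau T}.$$

**LEMMA 4.2.** *If $c_k\ge0$ and $c_i\le c_k$ for all $i>k$, then*
$$F(c)=\big(F^{[k]}(c_1,\dots,c_k),0,\dots,0\big)\qquad\text{and}\qquad\|F(c)\|\ge m.$$

PROOF. Take the solution $v,\nu,s$ of the $k$-dimensional system, and extend $v,\nu$ by zeros. Its last equation gives $(Mv)_k\ge a-2r\ge a/2$. Also,
$$b^Tv\le b_k\sqrt{2/\tau}\,\|v\|.\tag{5}$$
In every variant $(Mv)_k\le b_k\,b^Tv$, and $b_k^2\le e^{2\tau T}$. Hence $\|v\|\ge m$.

For $i>k$, set $s_i=c_i+a-(Mv)_i$. It suffices to show that $s_i\le0$, because the extended $s$ then lies in $B$ and has $v$ as a normal.

In (i) and (ii),
$$(Mv)_i\ge(1+\tau)(Mv)_k\ge(Mv)_k+2r\ge c_k+a\ge c_i+a.$$

In (iii), $s_k\le0$, so $b^Tv\ge(Mv)_k\ge a-r\ge3r/\sqrt\tau$. By (5), $b_k\|v\|\ge2r$. Therefore
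$$(Mv)_i=(Mv)_k+\tfrac12b_kv_k\ge(Mv)_k+r\nu_k\ge c_k+a\ge c_i+a.\qquad\square$$

We now place the construction in $\mathbb R^q$. Let $U$ have orthonormal columns $u_1,\dots,u_T$, and put
$$N(x)=\sqrt{a^2+\|x\|^2},\qquad\delta=\frac1{100T^2},\qquad\delta_i=(2(T-i)+1)\delta,\qquad\mu=\frac m{50\sqrt T}.$$
Define
$$c_i(x)=u_i^Tx+\delta_iN(x),\qquad f(x)=\sum_{i=1}^TF_i(c(x))\nabla c_i(x)+\mu\nabla N(x).\tag{6}$$
Since $(\sum_i\delta_i^2)^{1/2}\le1/(50\sqrt T)$, the map $c$ is 2-Lipschitz. The terms $\delta_iN$ will allow randomized algorithms to query arbitrarily distant points without defeating the construction.

**LEMMA 4.3.** *The function $f$ is continuous and strictly increasing. It satisfies $\|f(0)\|\le4a$ and has a root of norm at most $2a\sqrt T$. In variants (i) and (ii), it is conservative.*

PROOF. Let $f_0=f-\mu\nabla N$. Since each $c_i$ is convex and $F\ge0$,
$$(f_0(x)-f_0(x'))^T(x-x')\ge\big(F(c(x))-F(c(x'))\big)^T\big(c(x)-c(x')\big)\ge0.$$
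The function $N$ is strictly convex, so $f$ is strictly increasing. Continuity and conservativeness follow from Lemma 4.1 and the chain rule.

At $x=0$, Lemma 4.2 applies with $k=1$ and gives $f(0)=v_1u_1$ with $v_1>0$. Normality and $0\in B$ imply $s_1\ge0$. Thus (3) gives $v_1/2\le c_1(0)+a\le2a$.

The point $\bar x=-2a\sum_iu_i$ satisfies $c(\bar x)+a\mathbf1\le0$, so $f_0(\bar x)=0$. Consequently,
$$f(x)^T(x-\bar x)\ge\mu\,x^T(x-\bar x)/N(x)>0\qquad\text{when }\|x\|>\|\bar x\|.$$
Brouwer's theorem on a large ball about $\bar x$ gives a root. The same inequality bounds its norm by $\|\bar x\|=2a\sqrt T$. □

### 4.3 Excluding Every Basis

For a finite family $(w_j)$ of vectors, define
$$\|(w_j)\|_*=\sup\Big(\sum_l\max_j(w_j^Td_l)^2\Big)^{1/2},$$
where the supremum is over finite families with $\sum_ld_ld_l^T\preceq I$. This is the classical 2-summing norm of the map $d\mapsto(w_j^Td)_j$ into $\ell_\infty$.

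The norm is unchanged by repeating vectors or adding zero vectors, and multiplication by $U$ does not increase it. Directly from the definition,
$$\max_j\|w_j\|\le\|(w_j)\|_*\le\Big(\sum_j\|w_j\|^2\Big)^{1/2},\qquad\|(\Gamma\xi_j)\|_*\le\|\Gamma\|_F\max_j\|\xi_j\|,\tag{7}$$
where $\|\Gamma\|_F$ is the Frobenius norm of the matrix $\Gamma$.

**LEMMA 4.4.** *If $g_1,\dots,g_k$ bound the origin to within $\eta$, then for every vector $p$ and all $\alpha_j>0$,*
$$\|p\|\le\|(\alpha_jg_j-p)\|_*+\eta\sqrt q\,\max_j\alpha_j.$$

PROOF. Orient the bounding basis so that $p^Td_l\ge0$. For each $l$, some $j$ has $g_j^Td_l\le\eta$, and hence $p^Td_l\le|(\alpha_jg_j-p)^Td_l|+\alpha_j\eta$. Take the Euclidean norm over $l$. □

**LEMMA 4.5.** *Let $c^1,\dots,c^k$ have diameter at most $2\epsilon$, with $k\le T$ and each $v_j=F(c^j)$ nonzero. In variants (ii) and (iii), assume also that $k\le n$. Then there are $\alpha_j>0$ and a unit vector $p$ with $\|(\alpha_jv_j-p)\|_*\le1/4$.*

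PROOF. In (ii) and (iii), take $\alpha_j=1/\|v_j\|$ and $p=\alpha_1v_1$. By (4) and (7), the norm is at most $\sqrt{4n\epsilon/r}=1/4$.

In (i), order the points so that $t_j=b^Tv_j$ is nondecreasing. Let $\Pi$ denote projection onto $B$. By (3), the vector $s^j$ associated with $c^j$ is $\Pi(c^j+a\mathbf1-t_jb)$, and the projection distance is $r$.

We compare these with projections based at one point. Define
$$z=c^1+a\mathbf1,\qquad\tilde s^j=\Pi(z-t_jb),\qquad p_j=z-t_jb-\tilde s^j.$$
Projection and distance are 1-Lipschitz, so
$$\|s^j-\tilde s^j\|\le2\epsilon,\qquad\|p_1\|=r,\qquad\|p_j\|\ge r-2\epsilon>0.$$

*First we compare $p_j$ with $p_1$.* The point $z-p_j$ is the projection of $z$ onto $B+t_jb$, and these sets increase with $j$. For $i<j$, the projection inequality gives $p_j^T(p_j-p_i)\le0$, and so
$$\|p_i-p_j\|^2\le\|p_i\|^2-\|p_j\|^2.\tag{8}$$
In particular $\|p_j\|\le r$, and $\|p_1\|^2-\|p_k\|^2\le4r\epsilon$.

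We use the dyadic decomposition from the Rademacher–Menshov inequality. For each level $l\ge0$, consider the increments $p_{1+(i+1)2^l}-p_{1+i2^l}$ whose indices lie in $\{1,\dots,k\}$. By (8), their squared norms sum to at most $4r\epsilon$. By (7), the family of these increments has norm $\|\cdot\|_*$ at most $2\sqrt{r\epsilon}$.

The binary expansion of $j-1$ writes $p_j-p_1$ as a sum of at most one increment from each of $\lceil\log_2k\rceil$ levels. The triangle inequality and the choice of $r$ give
$$\|(p_j-p_1)\|_*\le2\sqrt{r\epsilon}\,\lceil\log_2k\rceil\le r/8.\tag{9}$$

*Next we compare $v_j$ with $p_j$.* Since $p_j$ is a nonzero normal to $B_1$ at $\tilde s^j$, we have $p_j=\kappa_j\theta(\tilde s^j/\rho)$ for some $\kappa_j>0$. On the boundary of $B_1$,
$$\sum_i\theta(s_i/\rho)\ge\sum_i\psi(s_i/\rho)=T.$$
Hence $\|\theta(\tilde s^j/\rho)\|\ge\sqrt T$ and $\kappa_j\le r/\sqrt T$.

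The vector $w_j=\kappa_j\theta(s^j/\rho)$ is a positive multiple of $v_j$. We have $2\epsilon/\rho\le1/400$, and
$$|\theta(t)-\theta(t')|\le2(\theta(t')+1)|t-t'|\qquad\text{when }|t-t'|\le1/400.$$
In each coordinate $i$, therefore,
$$|w_{j,i}-p_{j,i}|\le2(p_{j,i}+\kappa_j)\,|s^j_i-\tilde s^j_i|/\rho.$$
Let $\Gamma$ be diagonal with $\Gamma_{ii}=\max_jp_{j,i}+r/\sqrt T$. Then $w_j-p_j=\Gamma\xi_j$ with $\|\xi_j\|\le1/200$.

Applying (9) in the coordinate basis gives $\|\Gamma\|_F\le r+r/8+r$. By (7), $\|(w_j-p_j)\|_*\le r/8$. Combine this with (9), and take $\alpha_jv_j=w_j/r$ and $p=p_1/r$. □

### 4.4 The Lower Bounds

**THEOREM 4.6.** *There is an absolute constant $c_0>0$ with the following property. Let $L\ge36^4$ and $\Lambda\ge\ln L$. Let $T$ be a positive integer in one of these cases:*

*(i) $T\le c_0H_{\mathcal C}(L/\ln^2L)$, and bounding sets may have any number of points;*

*(ii) $T\le c_0H_{\mathcal C}(L/n)$, and bounding sets may have at most $n$ points;*

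*(iii) $T\le c_0H_{\mathcal I}(L/n)$, and bounding sets may have at most $n$ points.*

*If $q\ge2T$, then for every deterministic algorithm there is a continuous, strictly increasing $f\in\mathcal I$ such that the first $T$ evaluated points contain no permitted bounding set. This $f$ has a root of norm at most $R$, and it belongs to $\mathcal C$ in cases (i) and (ii).*

*If $q\ge T+2\cdot10^4\,T^4\ln(20T^2)$, the same conclusion holds for every randomized algorithm, with probability at least $9/10$.*

PROOF. Use the corresponding variant, with $\tau=\min\{1,\Lambda/(8T)\}$.

*Parameters.* Let $H$ be the relevant one of $H_{\mathcal C}$ and $H_{\mathcal I}$. We have $H(t\ell)\ge t^2H(\ell)$ for $0<t\le1$. Also $T\le L^2$, so $\ln(2T+2)\le3\ln L$. A small enough $c_0$ therefore ensures that
$$T\le H(R/r)/64.$$
Substituting the values of $a$ and $\tau$ gives $2a\sqrt T\le R$. Since $H(R/r)\le\Lambda L$, we also have $1/\tau\le L$.

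Rescaling the image space leaves $\Lambda$ unchanged, so we may take $G=4a$. Lemma 4.3 then places $f$ in the required class. If $\eta>0$, then $m\ge\frac a3e^{-3\Lambda/4}$, and so
$$\eta\sqrt q=4ae^{-\Lambda}\le12e^{-\Lambda/4}m\le m/3.\tag{10}$$
The bound $\eta\sqrt q\le m/3$ is trivial if $\eta=0$.

*Hiding the directions.* Let $x_1,\dots,x_T$ be the queries. Answer query $k$ using (6), with $F$ replaced by $F^{[k]}$ padded with zeros. This answer involves only $u_1,\dots,u_k$. Suppose that
$$|u_i^Tx_k|\le\delta\|x_k\|\qquad\text{for all }i\ge k.\tag{11}$$
Then $c_k(x_k)\ge2(T-k)\delta N(x_k)\ge0$, while $c_i(x_k)\le2(T-k)\delta N(x_k)$ for $i>k$. By Lemma 4.2, every answer equals $f(x_k)$, and $\|F(c(x_k))\|\ge m$.

For a deterministic algorithm, choose $u_k$ after seeing $x_k$, orthogonal to $x_1,\dots,x_k,u_1,\dots,u_{k-1}$. This is possible when $q\ge2T$, and it gives (11).

For a randomized algorithm, choose $U$ uniformly at random. Condition on the algorithm's random seed and on $u_1,\dots,u_{k-1}$. Then $x_k$ is fixed, and each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $q-T$. By the standard spherical-cap bound, each inequality in (11) fails with probability at most $2e^{-(q-T)\delta^2/2}$. A union bound gives (11) with probability at least $9/10$. By averaging, this remains true for some fixed $U$.

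*No bounding set.* Assume (11), and take any permitted set of queries $x_j$ of diameter at most $\epsilon$. Apply Lemma 4.5 to $v_j=F(c(x_j))$. By (7), $\alpha_j\|v_j\|\le5/4$, so $\alpha_j\le5/(4m)$. From (6),
$$\|\alpha_jf(x_j)-\alpha_jUv_j\|\le\alpha_j\Big(\frac{\|v_j\|}{50\sqrt T}+\mu\Big)\le\frac1{20\sqrt T}.$$
There are at most $T$ points, so (7) gives $\|(\alpha_jf(x_j)-Up)\|_*\le1/4+1/20$. If the values bounded the origin, Lemma 4.4 and (10) would give
$$1=\|Up\|\le\tfrac14+\tfrac1{20}+\tfrac5{12}<1,$$
a contradiction. □

## 5. POSTSCRIPT ON THE DEFINITION OF BOUNDING

Pasupathy and Schmeiser [2009] prefer bounding to convex-hull containment partly because it is cheaper to check. There is also a difference in evaluations. At $\eta=0$, Theorem 3.2 gives $O(\ln L)$ evaluations in the plane. No bound in terms of $L$ exists for containment, or for bounding in a basis prescribed in advance.

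**THEOREM 5.1.** *Let $q=2$ and $R=1$. For every $T$ and every deterministic algorithm, there is an $f\in\mathcal C$ whose first $T$ observed values all have positive first coordinate.*

PROOF. After increasing $T$ by one, we may assume that the origin is queried. Let $K=2^{T+2}$, and maintain an interval that is initially $[0,1]$. Given a query $(u,v)$ with $v$ at least the midpoint, answer $(e^u,K)$ and keep the lower half. Otherwise answer $(e^u,-K)$ and keep the upper half.

Let $t$ be the midpoint of the final interval, and define
$$\phi(u,v)=\max\big\{e^u-1+K|v-t|,\ \zeta\|(u,v-t)\|\big\}.$$
Every query has $|v-t|\ge2^{-T-1}$, so the first term exceeds $1$ there. For small $\zeta>0$, the second term is below $1$ at every query. The answers are then gradients of $\phi$.

The function $\phi$ is convex, with unique minimizer $(0,t)$. Take a subgradient selection. Multiplying it and all answers by $G/\sqrt{1+K^2}$ meets the initial residual bound. □

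## 6. SUMMARY OF RESULTS AND CONCLUDING REMARKS

1. Bounding needs neither a conservative sample path nor a positive image tolerance. Given $R$, three points and $O(\min\{L^2,q\ln L\})$ evaluations suffice for every function in $\mathcal I$.

2. For large $L$ and $\Lambda\ge\ln L$, the deterministic cost for conservative functions is $\min\{q,(\Lambda L)^{2/3},L^2\}$, up to factors polylogarithmic in $L$. This holds in every dimension and with no limit on the number of points. The hard functions are valid noise-free sample paths for Bounding RA, so no choice of search directions or step sizes avoids this cost.

3. With a fixed number $n\ge3$ of points and $q\ge L^2$, the cost in the same range is determined up to constants for both classes. Dropping conservativeness raises it from $(\Lambda L)^{2/3}$ to $\sqrt\Lambda\,L$, until the two meet at $\Lambda=L^2$.

4. We have not determined the cost for nonconservative functions with arbitrarily many points and $\Lambda<L^2$. In high dimension it lies between $H_{\mathcal C}(L/\ln^2L)$ and $H_{\mathcal I}(L)$, up to constants. We also do not know whether the logarithms in Theorem 4.6(i) are necessary, and we have not treated $\Lambda<\ln L$.
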